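# Best-Subset Selection in Generalized Linear Models without a Curvature Lower Bound: Optimal Recovery via Splicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu et al. (2023) proved that splicing recovers the support of a sparse generalized linear model when the response variance is bounded above and below and the design is nearly orthogonal. In logistic regression the variance has no positive lower bound, and the likelihood becomes ill-conditioned as the coefficient norm grows. We give splicing algorithms whose guarantees cover this case. For Gaussian designs, they recover a support of unknown size $s$ in polynomial time once every nonzero coefficient exceeds a constant multiple of
$$\sqrt{h\log(p\vee n)/n}+h\sqrt s\,\log(p\vee n)/n,\qquad h=(1+\|\beta^*\|^2)^{1/2}.$$
No separate condition on the sample size, sparsity or norm is needed. For logistic regression we prove a lower bound of the same form with $\log(p/s)$ in place of $\log(p\vee n)$. We also treat fixed designs, and show that exhaustive likelihood-based subset selection can fail where our algorithm succeeds.

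## 1 Introduction

Let $(x_i,y_i)$, $i\le n$, be independent observations with $x_i\in\mathbb R^p$. In a generalized linear model (GLM), $y_i$ given $x_i$ has density $\exp\{y\eta_i-b(\eta_i)\}$ with respect to a measure $\nu$, where $\eta_i=x_i^\top\beta^*$. Throughout, $\nu$ is not a point mass and $b$ is finite on $\mathbb R$. Linear, logistic, binomial and Poisson regression are examples.

The vector $\beta^*$ has support $S$ of unknown size $s\ge1$, and its smallest nonzero magnitude is $\beta_{\min}$. Best-subset selection estimates $S$ through the generalized information criterion (Fan and Tang, 2013)
$$\mathrm{GIC}(A)=\inf_{\operatorname{supp}\beta\subseteq A}l_n(\beta)+\Lambda|A|,\qquad l_n(\beta)=\sum_{i=1}^n\{b(x_i^\top\beta)-y_ix_i^\top\beta\}.\tag{1}$$

Splicing (Zhu et al., 2020) replaces enumeration of subsets by exchanges of variables. Theorem 1 of Zhu et al. (2023) shows that splicing with $\Lambda=\log p\log\log n$ returns $S$ with probability $1-O(p^{-\alpha})$. It assumes sub-Gaussian errors (A2), bounded sparse eigenvalues (A3) and bounded predictors (A8), together with:

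- (A1) $c_0\le b''\le 1/c_0$ and $|b'''|\le1/c_0$;
- (A4) near-orthogonality of the design;
- (A5) $\beta_{\min}^2\gg s\Lambda/n$;
- (A7) a maximal model size $s_{\max}=O((n/\log p)^{1/4})$.

One line of research relaxes (A4) and (A5). Zhu et al. (2024) avoid near-orthogonality by enlarging the working support. Signals of order $\sqrt{\log p/n}$ are reached by forward–backward selection (Zhang, 2011; Liu et al., 2014), by nonconvex penalties (Wang et al., 2014; Loh and Wainwright, 2017; Fan et al., 2018) and, in linear models, by hard thresholding pursuit (Zhang et al., 2025). These analyses rest on restricted strong convexity. For logistic regression with Gaussian design and $R=\|\beta^*\|\ge1$, that constant is at most of order $R^{-3}$, while the score has size $\sqrt{\log p/(Rn)}$. Their ratio is $R^{5/2}\sqrt{\log p/n}$ at best.

A second line determines how the estimation error depends on $R$ (Hsu and Mazumdar, 2024; Chardon et al., 2024; Chen and Mazumdar, 2026). Closest to our problem, Matsumoto and Mazumdar (2025) estimate the direction of a sparse $\beta^*$ at a nearly optimal $\ell_2$ rate for every $R$, given $s$ and an isotropic Gaussian design. For $R\ge 1$, thresholding their estimator recovers $S$ when $\beta_{\min}\gtrsim\sqrt{Rs/n}+Rs/n$, up to logarithms. To our knowledge, the dependence of the support recovery threshold on $R$ has not been determined.

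### 1.1 Our Proposal and Contributions

We compare the likelihood with $\sqrt{1+\|\beta\|^2}$ in place of a quadratic. This function has the same uneven curvature as the logistic loss, so no condition number depending on $R$ enters the analysis. Our contributions are as follows.

- For fixed designs, we drop (A4), remove the factor $s$ from (A5), and extend (A1) to variances that vanish as the logistic one does (Theorem 1).
- For Gaussian designs, we drop (A1), (A2), (A4), (A7) and (A8). When $\log(p\vee n)\asymp\log p$, every GLM is covered under the single signal condition (Theorem 2)
$$\beta_{\min}\gtrsim\sqrt{\frac{(1+R)\log p}{n}}+\frac{(1+R)\sqrt s\,\log p}{n}.\tag{2}$$
Up to logarithms, both terms improve on the $\ell_2$ approach by a factor $\sqrt s$.
- For finite-valued responses, (2) is necessary up to constants whenever $\log(p/s)\asymp\log p$ (Theorem 3).
- The exact minimizer of (1) needs $1+\beta_{\min}\gtrsim Rs/n$ in logistic regression (Proposition 2). It is therefore suboptimal for large $R$ when $s\gg\log^2p$.

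### 1.2 Organization and Notations

Section 2 describes the algorithms, Section 3 states the guarantees, Section 4 proves them, and Section 5 discusses their limits.

We take $n,p\ge3$ and write $\bar p=p\vee n$. The design matrix is $X$, the Euclidean norm is $\|\cdot\|$, and $e_j$ is a coordinate vector. Put $L=l_n/n$. The *fit* $\hat\beta^A$ minimizes $L$ over vectors supported in $A$, and $L(A)=L(\hat\beta^A)$. The *oracle fit* is $\beta^o=\hat\beta^S$. The letter $G$ denotes a standard normal variable.

## 2 Algorithm

### 2.1 Splicing along a Penalty Path

Let $F_\tau(A)=L(A)+\tau|A|$, so that $nF_{\Lambda/n}$ is the GIC. Let $L_{\rm sat}=n^{-1}\sum_i\inf_\eta\{b(\eta)-y_i\eta\}$. Let $\bar\tau$ be the smallest number $2^j\Lambda/n$, $j=0,1,\dots$, that is at least $L(0)-L_{\rm sat}$.

**Algorithm 1.** Start with $A=\varnothing$. For $\tau=\bar\tau,\bar\tau/2,\dots,\Lambda/n$:

1. Choose $j^+\notin A$ maximizing $|\nabla_jL(\hat\beta^A)|$ and $j^-\in A$ minimizing $|\hat\beta^A_j|$.
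2. Among those of $A\cup\{j^+\}$, $A\setminus\{j^-\}$ and $(A\setminus\{j^-\})\cup\{j^+\}$ that are defined, let $A'$ minimize $F_\tau$.
3. If $F_\tau(A')\le F_\tau(A)-\tau/2$, replace $A$ by $A'$ and return to step 1. Otherwise pass to the next $\tau$.

Output the final $A$. If a required fit does not exist, report failure.

**Remark 1.** This is a variant of the algorithm of Zhu et al. (2023). The additions and deletions follow Zhang (2011) and Liu et al. (2014), as does our comparison with the oracle fit. Geometrically decreasing penalties appear in Wang et al. (2014).

### 2.2 Adaptive Selection for Separable Data

When $R$ is large, sparse submodels can separate the data. We then shrink the responses, a device used by Rousseeuw and Christmann (2003) to make logistic fits exist. We match the amount of shrinkage to the selected size.

**Algorithm 2.** Set $\tilde y_i=1$ if $y_i>b'(0)$ and $\tilde y_i=-1$ otherwise. Let $q$ be the largest of $1,2,4,\dots$ with $q\Lambda/n\le1/2$.

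1. Put $\epsilon=(q\Lambda/n)^2$. Run Algorithm 1 with the logistic function $b_0(\eta)=\log(1+e^\eta)$, using response $1-\epsilon$ where $\tilde y_i=1$ and $\epsilon$ elsewhere.
2. If the output has more than $q/2$ elements, or if $q=1$, return it. Otherwise halve $q$ and repeat.

The only tuning parameter of either algorithm is $\Lambda$.

## 3 Theoretical Guarantees

### 3.1 Assumptions

Fix $\gamma\in\{0,1\}$.

**(B1)** For some $c_0\in(0,1]$ and all $\eta$, we have $c_0e^{-\gamma|\eta|}\le b''(\eta)\le c_0^{-1}e^{-\gamma|\eta|}$ and $|b'''(\eta)|\le c_0^{-1}e^{-\gamma|\eta|}$.

The case $\gamma=0$ is (A1). The case $\gamma=1$ contains logistic and binomial regression. Define $h(\beta)=(1+\gamma\|\beta\|^2)^{1/2}$, $h^*=h(\beta^*)$, and the local norm
$$|v|_\beta^2=\|v\|^2-\frac{\gamma(v^\top\beta)^2}{h(\beta)^2}=\min_{\sigma\in\mathbb R}\{\sigma^2+\|v-\gamma\sigma\beta\|^2\}.\tag{3}$$
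The *relative spectrum-restricted condition* (RSRC) with order $k$, radius $B$ and bounds $0<m\le M$ requires
$$m\frac{|v|_\beta^2}{h(\beta)}\le\frac1n\sum_ib''(x_i^\top\beta)(x_i^\top v)^2\le M\frac{|v|_\beta^2}{h(\beta)}\tag{4}$$
whenever $|\operatorname{supp}\beta\cup\operatorname{supp}v|\le k$ and $h(\beta)\le B$. It is a sparse form of relative smoothness and convexity (Lu et al., 2018).

Below, $C_*$ is a large constant specified in the theorems.

**(B2)** The RSRC holds with order $C_*s$ and radius $C_*h^*$.

**(B3)** $\max_{i,j}|x_{ij}|\le c_3$ and $n\ge C_*h^*s^3\log p$.

The ratio $\kappa=M/m$ is arbitrary. For $\gamma=0$, (B2) follows from (A1) and ordinary sparse eigenvalue bounds. For $\gamma=1$ it holds for many random designs.

**Proposition 1.** Assume (B1) with $\gamma=1$, and let the rows be i.i.d. Suppose that for every orthonormal pair $e,e'$, the vector $(x_i^\top e,x_i^\top e')$ has a density $f$ with
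$$K^{-1}\mathbf 1\{\|z\|\le1/K\}\le f(z)\le Ke^{-\|z\|^2/K}.\tag{5}$$
There are $m,M,c,C>0$, depending only on $K$ and $c_0$, with the following property. If $k,B\ge1$ and $n\ge CBk\log\bar p$, the RSRC with order $k$ and radius $B$ holds with probability at least $1-Ce^{-cn/B}$.

The shape of this Hessian bound, and the use of planar marginals, follow the low-dimensional theory of Chardon et al. (2024). Well-conditioned Gaussian laws satisfy (5).

So do isotropic log-concave sub-Gaussian laws, such as the uniform law on $[-\sqrt3,\sqrt3]^p$. Their planar densities exceed an absolute constant on the disc of radius $1/9$ (Lovász and Vempala, 2007). Log-concavity then gives $f\ge c\sqrt{f(z)}$ on the disc of radius $1/18$ about $z/2$, and the sub-Gaussian tail gives the upper bound.

Our second setting uses none of (B1)–(B3).

**(G)** The rows are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/K,K]$.

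### 3.2 Statistical Guarantees: Support Recovery

Define the signal level
$$\omega(h,\Lambda)=\sqrt{h\Lambda/n}+\gamma h\sqrt s\,\Lambda/n.$$
We begin with a deterministic statement, valid for arbitrary real responses.

**Lemma 1.** Suppose $\beta^o$ exists, and put $h^o=h(\beta^o)$ and $\lambda=\|\nabla L(\beta^o)\|_\infty$. Assume the RSRC with order $304\kappa^2s$ and radius $60\kappa h^o$. For a sufficiently large $C_1=C_1(m,M)$, assume
$$C_1h^o\lambda^2\le\Lambda/n,\qquad C_1\gamma s(h^o\lambda)^2\le1,\qquad \bar\tau<\infty,\qquad\gamma\bar\tau\le M/4.\tag{6}$$
Then Algorithm 1 fits only sets of size at most $304\kappa^2s$, makes at most $302\kappa^2s$ moves per level, and returns at most $101\kappa^2s$ variables. If also $\min_{j\in S}|\beta^o_j|\ge C_1\omega(h^o,\Lambda)$, it returns $S$.

**Theorem 1 (Fixed designs).** For every $\alpha>0$ there is $C_*=C_*(c_0,c_3,m,M,\alpha)$ such that the following holds. Under (B1)–(B3), if $\Lambda\ge C_*\log p$ and $\beta_{\min}\ge C_*\omega(h^*,\Lambda)$, then Algorithm 1 returns $S$ with probability $1-O(p^{-\alpha})$.

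**Remark 2.** Take $\gamma=0$ and $\Lambda=\log p\log\log n$, with $n/\log p\to\infty$. The hypotheses then follow from those of Zhu et al. (2023) without (A4), provided their sparse eigenvalue order $2s_{\max}$ is at least $C_*s$. The requirement on $\beta_{\min}^2$ falls by a factor $s$. For $\gamma=0$, comparable rates are known for the methods cited in Section 1. The new case is $\gamma=1$.

**Theorem 2 (Gaussian designs).** Consider any GLM under (G), and set $\gamma=1$. For every $\alpha>0$ there is $C_*=C_*(\nu,K,\alpha)$ such that, if
$$\Lambda\ge C_*\log\bar p\qquad\text{and}\qquad\beta_{\min}\ge C_*\omega(h^*,\Lambda),$$
then Algorithm 2 returns $S$ with probability $1-O(\bar p^{-\alpha})$. No constant depends on $\beta^*$.

**Theorem 3 (Lower bound).** Suppose $\nu$ has finite support, the rows are i.i.d. $N(0,I)$, and $2\le s\le p/16$. Set $\gamma=1$. There is $c_*=c_*(\nu)>0$ such that, if $0<a\le R/\sqrt s$ and
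$$a\le c_*\,\omega\big(\sqrt{1+R^2},\log(p/s)\big),$$
then every estimator of $S$ errs with probability at least $1/2$ for some $\beta^*$ with $\|\beta^*\|_0=s$, $\|\beta^*\|=R$ and $\beta_{\min}=a$.

Thus, when $\log\bar p\asymp\log(p/s)$, (2) is the minimax threshold for logistic regression at every norm. The result extends to noiseless labels.

**Corollary 1.** Let $y_i=\mathbf 1\{x_i^\top\theta>0\}$, where $\theta$ is a unit vector with $s$ nonzero entries, the smallest of magnitude $a$. Under (G), Algorithm 2 with $\tilde y_i=2y_i-1$ and $\Lambda=C_*\log\bar p$ recovers the support with probability $1-O(\bar p^{-\alpha})$ if $n> C_*^2\sqrt s\log\bar p/a$. For $\Sigma=I$, $2\le s\le p/16$ and $n\le c_*\sqrt s\log(p/s)/a$, every estimator has worst-case error at least $1/2$.

The unmodified likelihood does not reach this threshold.

**Proposition 2.** Consider logistic regression with $N(0,I)$ rows. There are absolute constants $c_*,s_0>0$ such that, if $s_0\le s\le n$ and $1+\beta_{\min}\le c_*\|\beta^*\|s/n$, then with probability at least $1/2$ there is no $\Lambda>0$ for which $S$ minimizes (1).

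### 3.3 Computational Properties

As in Zhu et al. (2023), we treat the low-dimensional convex fits as exact.

**Theorem 4.** With the probabilities and under the hypotheses of Theorems 1 and 2, respectively, Algorithm 1 uses $O(s\log(2n\bar\tau/\Lambda))$ iterations and Algorithm 2 uses $O(s\log^2n)$. An iteration consists of one gradient, costing $O(np)$, and at most three fits with $O(s)$ variables.

### 3.4 A Sketch of the Proofs

For $\gamma=1$, map $\beta$ to the unit vector $(1,\beta)/h(\beta)$. The RSRC turns likelihood differences into squared distances between these vectors. When no move is accepted, active coefficients are large and inactive gradients are small. These two facts bound the number of false variables and, at the last level, identify the oracle fit.

It remains to control the oracle fit coordinate by coordinate, up to a common scale factor. For fixed designs we use a Taylor expansion in the norm (3). For Gaussian designs we use rotation invariance, as in Zhao et al. (2022). That a misspecified link still identifies the direction goes back to Li and Duan (1989).

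## 4 Proofs

Constants $c,C$ may change between occurrences. They never depend on $C_*$ or $c_*$, which are chosen last.

### 4.1 Preliminaries

Put $\pi(\beta)=(1,\beta)/h(\beta)$ and $d(\beta,\beta')=\|\pi(\beta)-\pi(\beta')\|$. The form $|v|_\beta^2/h(\beta)$ is the Hessian of $\|\beta\|^2/2$ if $\gamma=0$, and of $h$ if $\gamma=1$. In both cases the Bregman divergence is $h(\beta)d(\beta,\beta')^2/2$. Indeed, for $\gamma=1$ it equals $h(\beta)-(1+\beta^\top\beta')/h(\beta')$. Integrating (4) along a segment gives
$$\frac m2h(\beta)d(\beta,\beta')^2\le L(\beta)-L(\beta')-\nabla L(\beta')^\top(\beta-\beta')\le\frac M2h(\beta)d(\beta,\beta')^2\tag{7}$$
for jointly $k$-sparse $\beta,\beta'$ in $\{h\le B\}$.

Under (B1) with $\gamma=0$, strong convexity makes $\bar\tau$ finite. For $\gamma=1$, all our responses lie in $[b'(-\infty),b'(\infty)]$, and integrating (B1) twice gives $L(0)-L_{\rm sat}\le1/c_0$. Since $\sqrt s\beta_{\min}\le h^*$, the signal condition also gives
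$$s\Lambda/n\le1/C_*.\tag{8}$$
Hence $\bar\tau\le2/c_0$. We enlarge $M$ to be at least $8/c_0$, so the conditions on $\bar\tau$ in (6) hold in both theorems.

**Lemma 2.** Let $\beta^\dagger$ be supported in $S$, and write $h^\dagger=h(\beta^\dagger)$ and $|\cdot|_\dagger=|\cdot|_{\beta^\dagger}$. Assume the RSRC with order $s$ and radius $3h^\dagger/2$. Suppose $\delta<m/6$ and
$$|\nabla L(\beta^\dagger)^\top v|\le\delta|v|_\dagger/h^\dagger$$
for all $v$ supported in $S$. Then $\beta^o$ exists, $|\beta^o-\beta^\dagger|_\dagger\le3\delta/m$, and $h^o/h^\dagger\in[1/2,3/2]$.

*Proof.* Let $\beta=\beta^\dagger+v$ with $|v|_\dagger\le1/2$. Since $\|v\|\le h^\dagger|v|_\dagger$, we have $h(\beta)/h^\dagger\in[1/2,3/2]$. Taking $\sigma=h(\beta)/h^\dagger-1$ in (3) gives $|v|_\dagger\le h(\beta)d(\beta,\beta^\dagger)$. By (7),
$$L(\beta)-L(\beta^\dagger)\ge(m|v|_\dagger/3-\delta)|v|_\dagger/h^\dagger.$$
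This is positive for $3\delta/m<|v|_\dagger\le1/2$, and convexity completes the proof. ∎

### 4.2 Proof of Lemma 1

Put $k=304\kappa^2s$, $H=40\kappa h^o$ and $L^o=L(S)$. For large $C_1$, (6) gives, at every level $\tau$,
$$\tau\ge64MH\lambda^2/m^2,\qquad \gamma\lambda\sqrt k\le m/(8h^o).\tag{9}$$

*Step 1: if $|A\cup S|\le k$, then $\hat\beta^A$ exists and $h(\hat\beta^A)<H$.* For $\gamma=0$ this follows from strong convexity. Let $\gamma=1$, and take $\beta$ supported in $A$ with $h(\beta)=H$. Let $\beta'$ be its positive multiple with $h(\beta')=2h^o$, and put $d=d(\beta,\beta^o)$.

Comparing first coordinates gives $d\ge1/(2h^o)$. The points $\pi(\beta)$ and $\pi(\beta')$ lie on one meridian, so
$$d(\beta,\beta')\le\arcsin\{1/(2h^o)\}\le1/h^o\le2d.$$
Thus $d(\beta',\beta^o)\le3d$. Since $\nabla L(\beta^o)$ vanishes on $S$, (9) gives
$$|\nabla L(\beta^o)^\top(\beta-\beta')|\le\lambda\|\beta_{A\setminus S}\|_1\le\lambda\sqrt kHd\le mHd^2/4.$$
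Applying (7) twice,
$$L(\beta)-L(\beta')\ge(mH/4-9Mh^o)d^2>0.$$
So the minimum over $\{h\le H\}$ in this subspace is interior. By convexity it is a global minimum on the subspace, and by (4) it is unique.

For such $A$, now write $\hat\beta=\hat\beta^A$, $h_A=h(\hat\beta)$ and $d=d(\hat\beta,\beta^o)$. Then $\|\hat\beta_{A\setminus S}\|\le h_Ad$ and $\|\beta^o_{S\setminus A}\|\le h^od$. By (7),
$$L(A)-L^o\ge h_A\big(md^2/2-\lambda\sqrt{|A|}\,d\big)\ge-H\lambda^2|A|/(2m).$$
With (9), this yields
$$F_\tau(A)\ge L^o+\tau|A|/2.\tag{10}$$

*Step 2: sets at which no move is accepted.* Let $A$ be such a set, with $|A\cup S|\le k-1$. Put $z=\sqrt{\tau h_A/M}$, so $\gamma z\le h_A/2$ by (6). For $|u|\le z$ we have $h(\hat\beta+ue_j)\in[h_A/2,3h_A/2]$, and (4) gives
$$L(\hat\beta+ue_j)\le L(A)+u\nabla_jL(\hat\beta)+Mu^2/h_A.$$
Adding $j^+$ lowers $L$ by less than $3\tau/2$, so $z|\nabla_{j^+}L(\hat\beta)|-\tau<3\tau/2$. Deleting a coefficient of magnitude at most $z/2$ would raise $L$ by at most $\tau/4$, and a move would be accepted. Therefore
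$$\|\nabla L(\hat\beta)\|_\infty\le\frac{5\tau}{2z},\qquad|\hat\beta_j|>\frac z2\quad(j\in A).\tag{11}$$

By (9) and (11), $\lambda\|\hat\beta_{A\setminus S}\|_1\le2\lambda h_A^2d^2/z\le mh_Ad^2/4$. Hence (7) gives
$$0\le L(A)-L^o\le Mh_Ad^2.$$
Apply (7) with $(\beta,\beta')=(\beta^o,\hat\beta)$. Using $L^o\le L(A)$ and (11), we obtain
$$mh^od^2\le5\sqrt{M\tau/h_A}\;\|\beta^o_{S\setminus A}\|_1.\tag{12}$$
The last norm is at most $\sqrt s\,h^od$. Consequently,
$$h_Ad^2\le\frac{25Ms\tau}{m^2},\qquad L(A)-L^o\le25\kappa^2s\tau,\qquad|A\setminus S|\le\frac{4h_A^2d^2}{z^2}\le100\kappa^2s.\tag{13}$$

*Step 3: induction over levels.* We claim that each level starts with $|A|\le101\kappa^2s$ and $F_\tau(A)\le L^o+151\kappa^2s\tau$. The first level does, by the choice of $\bar\tau$.

Within a level, $F_\tau$ decreases and a move adds at most one variable. Inductively, (10) keeps $|A|\le302\kappa^2s$, so Step 1 applies to every candidate. It also limits the level to $302\kappa^2s$ moves. At the end of the level, (13) gives the claim for $\tau/2$.

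*Step 4: the last level.* Here $\tau=\Lambda/n$. If $h_A<h^o/2$, then $\gamma=1$ and $d\ge1/(2h_A)$. With (13), this shows that in all cases
$$1/h_A\le2/h^o+100\gamma Ms\tau/m^2.$$
Let $a=\min_{j\in S}|\beta^o_j|$, so that $\|\beta^o_{S\setminus A}\|_1\le(h^od)^2/a$. If $d>0$, then (12) gives
$$a^2\le\frac{25M\tau(h^o)^2}{m^2h_A}\le C(m,M)\,\omega(h^o,\Lambda)^2.$$
This contradicts the hypothesis for large $C_1$. Hence $\hat\beta=\beta^o$, and $A=S$ by (11). ∎

### 4.3 Proof of Proposition 1

Fix $J$ with $|J|\le k$. Fix $\beta=Re$ supported in $J$, with $\|e\|=1$, $R\geq0$ and $h=h(\beta)\le B$. A vector with $|v|_\beta=1$ has the form $a_1he+a_2e'$, where $e'\perp e$ is a unit vector and $a_1^2+a_2^2=1$. With $Z=(x_i^\top e,x_i^\top e')$, the summand in (4) is
$$Y=b''(RZ_1)(a_1hZ_1+a_2Z_2)^2\le Ce^{-R|Z_1|/2}(1+\|Z\|^2).$$
The upper bound in (5) gives $\mathbb EY^l\le C^ll!/h$ for all integers $l\ge1$. On the rectangle $|z_1|\le1/(2Kh)$, $|z_2|\le1/(2K)$, both $b''(Rz_1)$ and $f(z)$ are bounded below. Integrating over it gives $\mathbb EY\ge c'/h$.

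By Bernstein's inequality, the sample mean is within $c'/(4h)$ of $\mathbb EY$ except with probability $2e^{-cn/B}$. A $1/4$-net of the $|\cdot|_\beta$-sphere in $\mathbb R^J$ has at most $9^k$ points, and yields (4) for this $\beta$ and all $v\in\mathbb R^J$.

Take a union bound over $J$ and over a $1/n$-net of $\{h\le B\}\cap\mathbb R^J$. The latter has at most $(3n^2)^k$ points. The total failure probability is at most $\exp(Ck\log\bar p-cn/B)$.

Except with probability $Cnp\,e^{-cn}$, all $|x_{ij}|\le\sqrt n$, and hence $\|x_{i,J}\|\le n$. Moving $\beta$ by at most $1/n$ then changes each $b''(x_i^\top\beta)$ by a bounded factor, by (B1). It changes $h(\beta)$ and, by (3), $|v|_\beta$ by a factor of at most two. This extends (4) from the net, with adjusted $m$ and $M$. ∎

### 4.4 Proof of Theorem 1

Write $\ell=\log p$, $N=n/h^*$, $|\cdot|_*=|\cdot|_{\beta^*}$ and $\xi_i=y_i-b'(\eta_i)$. For $v$ supported in some $S\cup\{j\}$,
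$$|x_i^\top v|\le(\gamma|\eta_i|+c_3\sqrt{2s})|v|_*,\qquad\sum_ie^{-\gamma|\eta_i|/2}(x_i^\top v)^2\le CN|v|_*^2.\tag{14}$$
The first bound follows from (3). The second follows from (B1) and (4) at $\beta^*/2$, because $|v|_{\beta^*/2}\le2|v|_*$ and $h(\beta^*/2)\ge h^*/2$.

*The score.* Let $|v|_*=1$ and $\zeta=\pm\sqrt{\ell/N}$. By (B3), $|\zeta x_i^\top v|\le\gamma|\eta_i|/4+1$. Since $\log\mathbb Ee^{z\xi_i}=b(\eta_i+z)-b(\eta_i)-zb'(\eta_i)$, (B1) and (14) give
$$\log\mathbb E\exp\Big(\zeta\sum_i\xi_ix_i^\top v\Big)\le C\ell.$$
Thus each fixed $v$ satisfies, with probability at least $1-2p^{-\alpha-1}$,
$$\Big|\sum_i\xi_ix_i^\top v\Big|\le C\sqrt{N\ell}\,|v|_*.\tag{15}$$
We use (15) for a $|\cdot|_*$-orthonormal basis of $\mathbb R^S$ and for $p$ deterministic vectors $v_j$ defined below. The basis gives the hypothesis of Lemma 2 at $\beta^*$, with $\delta=C\sqrt{s\ell/N}$. Hence $h^o\asymp h^*$, and $\Delta=\beta^o-\beta^*$ satisfies $|\Delta|_*\le C\sqrt{s\ell/N}\le1/2$.

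*The remainder.* Let $\mathcal I=n\nabla^2L(\beta^*)$. By (14) and (B3), $|x_i^\top\Delta|\le\gamma|\eta_i|/4+1$. Taylor's formula gives
$$n\nabla L(\beta^o)=\mathcal I\Delta+\sum_i(\rho_i-\xi_i)x_i,\qquad|\rho_i|\le Ce^{-3\gamma|\eta_i|/4}(x_i^\top\Delta)^2.$$
By (14), $|\sum_i\rho_ix_i^\top v|\le C\sqrt sN|\Delta|_*^2|v|_*\le Cs^{3/2}\ell|v|_*$. Since $s^3\ell\le N$, every $v$ satisfying (15) obeys
$$|n\nabla L(\beta^o)^\top v-v^\top\mathcal I\Delta|\le C\sqrt{N\ell}\,|v|_*.\tag{16}$$

*Inactive coordinates.* For $j\notin S$, let $v_j$ be $e_j$ minus its $\mathcal I$-orthogonal projection on $\mathbb R^S$. Then $|v_j|_*\le\sqrt\kappa$, $v_j^\top\mathcal I\Delta=0$ and $\nabla L(\beta^o)^\top v_j=\nabla_jL(\beta^o)$. So (16) gives $\lambda\le C\sqrt{\ell/(nh^*)}$. This proves (6) for large $C_*$.

*Active coordinates.* Let $\sigma(w)$ be the minimizer in (3) for $|w|_*$, which is linear in $w$. For $j\in S$, the functional $\phi_j(w)=w_j-\gamma\sigma(w)\beta_j^*$ satisfies $|\phi_j(w)|\le|w|_*$. Represent it on $\mathbb R^S$ as $v_j^\top\mathcal Iw$, with $v_j\in\mathbb R^S$. By (4), $|v_j|_*\le1/(mN)$.

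Now (16) gives $|\phi_j(\Delta)|\le C\sqrt{\ell/N}$. Since $|\sigma(\Delta)|\le1/2$,
$$|\beta_j^o|\ge\beta_{\min}/2-C\sqrt{h^*\ell/n}\ge C_1\omega(h^o,\Lambda).$$
Lemma 1 completes the proof. ∎

### 4.5 Proof of Theorem 2

Put $\ell=\log\bar p$. In this proof let $R=(\beta^{*\top}\Sigma\beta^*)^{1/2}$ and $\theta=\beta^*/R$, so that $1+R\asymp h^*$. Set $g_i=x_i^\top\theta$ and $u_i=\tilde y_ig_i$. By (8), the initial $q$ is at least $s$. The signal condition also gives
$$R\ge cC_*\sqrt{s\Lambda/n}.\tag{17}$$

*Step 1: the labels.* Let $y_0=b'(0)$. For some $c>0$, the measure $\nu$ charges both $\{y\ge y_0+c\}$ and $\{y\le y_0-c\}$. Bounding $e^{b(\eta)}$ below by the contribution of one of these sets gives
$$\mathbb P_\eta(\tilde y\ne\operatorname{sign}\eta)\le Ce^{-c|\eta|}.$$
By continuity, this probability is bounded below for $|\eta|\le1$. For $a\ge0$ and integers $l\ge0$,
$$\mathbb E|G|^le^{-a|G|}\le2\,l!\,(1+a)^{-l-1},\tag{18}$$
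because the normal density is at most $e^{-|x|}$. It follows that $\mathbb Eu^-\asymp(h^*)^{-2}$, where $u^-=\max(-u,0)$.

The function $\psi(\eta)=\mathbb E_\eta\tilde y$ has the continuous positive derivative $\operatorname{Cov}_\eta(y,\tilde y)$. Hence
$$\mu:=\mathbb Eu=\tfrac12\mathbb E\big[|G|\{\psi(R|G|)-\psi(-R|G|)\}\big]\ge c\min(1,R).$$

*Step 2: the population fit.* Fix a power of two $q$ with $s\le q\le n/(2\Lambda)$. Put $t=\max(1/h^*,q\Lambda/n)\le1$. Then $\epsilon\le t^2$ and $nt\ge s\Lambda\ge C_*s\ell$. The working loss is
$$L(\beta)=\frac1n\sum_i\varphi(\tilde y_ix_i^\top\beta),\qquad\varphi(z)=b_0(-z)+\epsilon z,\qquad\varphi'(z)=\epsilon-\frac1{1+e^z}.$$
Since $\varphi$ is strictly convex and coercive, $\beta^o$ exists and is unique almost surely.

Let $a_*$ minimize $f(a)=\mathbb E\varphi(au)$. We have $f'(0)\le-\mu/4$ and $f''\le1/4$, so $a_*\ge\mu$. The equation $f'(a_*)=0$ reads
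$$\mathbb E\frac{|G|}{1+e^{a_*|G|}}=\epsilon\mu+\mathbb Eu^-.$$
The left side is of order $(1+a_*)^{-2}$. The right side is of order $t^2$, because $\mu\asymp1$ if $R\ge1$ and $\mathbb Eu^-\asymp1$ if $R\le1$. Therefore
$$1+a_*\asymp1/t,\qquad a_*/(1+a_*)\ge c\min(1,R).\tag{19}$$

Put $\beta^\dagger=a_*\theta$, so $h^\dagger\asymp1/t$. Proposition 1, applied to $b_0$, gives the RSRC with order $304\kappa^2s$ and radius $90\kappa h^\dagger$. Its bounds depend only on $K$. This event, and each event below, has probability $1-O(\bar p^{-\alpha-1})$.

*Step 3: the score.* Let the columns of $V$ complete $\theta$ to a $\Sigma$-orthonormal basis of $\mathbb R^S$. The $n\times(s-1)$ matrix $W$ with rows $\tilde y_ix_i^\top V$ is standard Gaussian and independent of $u=(u_i)$. If $s=1$, terms involving $V$ are absent. By (3),
$$|a\theta+Vw|_\dagger^2\asymp\frac{a^2}{1+a_*^2}+\|w\|^2.\tag{20}$$

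Let $r_i=\varphi'(a_*u_i)$. Then $\mathbb Er_iu_i=0$, $|r_i|\le1$, and $|r_i|\le\epsilon+\mathbf 1\{u_i<0\}+e^{-a_*|u_i|}$. Step 1 and (18) give
$$\mathbb Er_i^2\le Ct,\qquad\mathbb E|r_iu_i|^l\le C^ll!\,t^{l+1}\quad(l\ge2).$$
Bernstein's inequality, and the conditional law $W^\top r\sim N(0,\|r\|^2I)$, yield
$$\|r\|^2\le Cnt,\qquad|u^\top r|\le Ct\sqrt{nt\ell},\qquad\|W^\top r\|\le C\sqrt{nt(s+\ell)}.$$
By (20), Lemma 2 applies with $\delta=C\sqrt{(s+\ell)/(nt)}\le C/\sqrt{C_*}$. Writing $\beta^o=a^o\theta+Vw^o$, we get
$$h^o\asymp1/t,\qquad\|w^o\|\le C\delta,\qquad|a^o-a_*|\le C(1+a_*)\delta.$$
If $R\le1$, then $t\asymp1$, and (17) gives $\delta\le CR/C_*$. So (19) implies $a^o\ge a_*/2$ for every $R$.

*Step 4: active coordinates.* On $\mathbb R^S$ the loss depends on $(a,w)$ only through $au+Ww$. Replacing $W$ by $WO$, with $O$ orthogonal, preserves the law of $(u,W)$ and replaces $w^o$ by $O^\top w^o$. Thus $w^o$ is spherically symmetric.

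The rows of $V$ have norm at most $\sqrt K$. Concentration on the sphere and a union bound give
$$\|Vw^o\|_\infty\le C\|w^o\|\min(1,\sqrt{\ell/s})\le C\sqrt{\ell/(nt)}.$$
By (19), $a_*/R\ge c/(h^*t)$. Hence
$$\min_{j\in S}|\beta_j^o|\ge\frac{c\,\beta_{\min}}{h^*t}-C\sqrt{\frac{\ell}{nt}}.\tag{21}$$

*Step 5: inactive coordinates.* Let $r_i^o=\varphi'(\tilde y_ix_i^\top\beta^o)$. Since $0\le\varphi''\le1/4$,
$$\|r^o-r\|^2\le\frac n4\{\nabla L(\beta^o)-\nabla L(\beta^\dagger)\}^\top(\beta^o-\beta^\dagger)\le Cnt\delta^2.$$
So $\|r^o\|^2\le Cnt$. The vector $(\tilde y_ir_i^o)_i$ is a function of $(X_S,y)$ and is orthogonal to the columns of $X_S$.

For $j\notin S$, the column $X_j$ is a linear combination of those columns plus a Gaussian vector independent of $(X_S,y)$. That vector has i.i.d. centered entries of variance at most $K$. Conditionally on $(X_S,y)$, therefore, $\nabla_jL(\beta^o)$ is centered normal with variance at most $K\|r^o\|^2/n^2$. A union bound gives $\lambda\le C\sqrt{t\ell/n}$. Consequently $h^o\lambda^2\le C\ell/n$ and $s(h^o\lambda)^2\le C/C_*$, so (6) holds.

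*Step 6: the stopping rule.* There are at most $\bar p$ values of $q$, so Steps 2–5 hold for all of them with probability $1-O(\bar p^{-\alpha})$. If $q\ge202\kappa^2s$, Lemma 1 bounds the output size by $q/2$, and Algorithm 2 continues.

If $s\le q<202\kappa^2s$, then
$$\omega(h^o,\Lambda)\le C\sqrt{\Lambda/(nt)},\qquad h^*\sqrt{t\Lambda/n}\le C\omega(h^*,\Lambda).$$
By (21) and the signal condition, Lemma 1 gives the output $S$. Algorithm 2 therefore stops at the unique power of two in $[s,2s)$ and returns $S$. ∎

**Proof of Theorem 4.** Both preceding proofs verify the hypotheses of Lemma 1, which gives $O(s)$ iterations per level and fits of size $O(s)$. A run has $1+\log_2(n\bar\tau/\Lambda)$ levels. Algorithm 2 makes $O(\log n)$ runs, each with $\bar\tau\le8$. ∎

### 4.6 Proofs of Theorem 3 and Corollary 1

Put $h=\sqrt{1+R^2}$, $\rho=a\sqrt{s-1}$ and $R_0=\sqrt{R^2-\rho^2}\ge a$. Choose $T$ uniformly among the subsets of $\{2,\dots,p\}$ of size $s-1$, and set $\beta^*=R_0e_1+a\mathbf 1_T$. Given $T$, we have $\eta=R_0g+\rho\zeta$, where $g=x^\top e_1$ and $\zeta$ are independent standard normals.

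Let $P_\eta$ be the response law and $Q_g=\mathbb E_\zeta P_{R_0g+\rho\zeta}$. Since $Q_g$ does not depend on $T$, the mutual information between $T$ and the data is at most $nJ$, where
$$J=\mathbb E\,\mathrm{KL}(P_\eta\|Q_g)=I(\zeta;y\mid g).$$
We claim that
$$J\le C\min(\rho^2,\rho)/h.\tag{22}$$

Replacing $Q_g$ by $P_{R_0g}$ can only increase the average divergence. Adding the reverse divergence and applying Stein's identity,
$$J\le\mathbb E\big[\rho\zeta\{b'(\eta)-b'(R_0g)\}\big]=\rho^2\,\mathbb Eb''(RG)\le C\rho^2/h.$$
The last step holds because $b''$ is bounded and integrable.

Now let $\rho\ge1$, and bound $J$ by the conditional entropy of $y$ given $g$. If $R_0\le\rho$, then $h\le\sqrt3\rho$, and $J\le C$ suffices. Otherwise $h\le\sqrt3R_0$. Given $g$, the response differs from its extreme value on the side of $\operatorname{sign}g$ with probability at most
$$Ce^{-cR_0|g|}+\mathbb P\{|\zeta|>R_0|g|/(2\rho)\mid g\}\le Ce^{-cR_0|g|/\rho}.$$
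A law on a fixed finite set with an atom of mass $1-\delta$ has entropy at most $C\sqrt\delta$. Integrating over $g$ gives $J\le C\rho/R_0$, which proves (22).

Let $D=(s-1)\log(p/s)\ge4\log2$ and $z=hD/n$. The hypothesis gives $\rho\le c_*(\sqrt z+\sqrt2z)$. Hence $\min(\rho^2,\rho)\le3c_*z$ if $c_*\le1/3$. For small $c_*$, (22) yields $nJ\le D/4$. Since $\log\binom{p-1}{s-1}\ge D$, Fano's inequality bounds the error probability below by $1-(nJ+\log2)/D\ge1/2$. This proves Theorem 3.

For Corollary 1, apply Theorems 2 and 3 to logistic regression with $\beta^*=R\theta$, and let $R\to\infty$ with $n$ fixed. The data converge in total variation to the noiseless data. The constants do not depend on $R$, and the lower bound uses a fixed finite set of directions. Both conclusions therefore pass to the limit. ∎

### 4.7 Proof of Proposition 2

We use the conic approach to separation of Candès and Sur (2020). Remove a weakest variable from $S$ to obtain $A$, and put $t=(1+\beta_{\min})/\|\beta^*\|\le c_*s/n$. Write $\eta_i=R_0g_i+\beta_{\min}\zeta_i$, where $g_i$ is the standardized contribution of $A$ and $R_0\ge\|\beta^*\|/2$. With $u_i=(2y_i-1)g_i$, the argument of Section 4.6 gives $\mathbb P(u_i<0\mid g_i)\le Ce^{-c|g_i|/t}$.

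After a rotation, the signed design on $A$ is $(u,W)$, where $W$ is an independent $n\times(s-2)$ standard Gaussian matrix. By Gordan's alternative, $A$ strictly separates the data unless $W^\top r=0$ for some $r$ in
$$\mathcal T=\{r\ge0:\ u^\top r=0,\ \|r\|=1\}.$$

Let $\xi$ be an independent standard Gaussian vector, and put $w(\mathcal T)=\mathbb E_\xi\sup_{r\in\mathcal T}\xi^\top r$, with $w(\varnothing)=0$. For $r\in\mathcal T$ we have $\xi^\top r\le\|(\xi-u/t)_+\|$. Splitting by the sign of $u_1$ and using (18),
$$\mathbb Ew(\mathcal T)^2\le n\,\mathbb E(\xi_1-u_1/t)_+^2\le Cnt\le s/16$$
for small $c_*$. So $w(\mathcal T)\le\sqrt s/2$ with probability at least $3/4$.

Gordon's (1988) escape theorem states that, for an $n\times d$ standard Gaussian matrix $W$,
$$\min_{r\in\mathcal T}\|W^\top r\|>d/\sqrt{d+1}-w(\mathcal T)-z$$
with probability at least $1-e^{-z^2/2}$. Take $d=s-2$ and $z=\sqrt s/4$. For large $s_0$, the set $A$ then strictly separates the data with probability at least $1/2$. On that event, $\mathrm{GIC}(A)=\Lambda(s-1)<\mathrm{GIC}(S)$. ∎

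## 5 Conclusion and Discussion

Splicing can recover the support without a uniform lower bound on the response variance. For logistic regression with Gaussian design, it attains the minimax signal threshold, up to constants, from small coefficient norms to noiseless classification.

Several limits remain. The guarantees concern Algorithms 1 and 2, and not the unchanged algorithm of Zhu et al. (2023). The bounds match only when $\log\bar p\asymp\log(p/s)$. For unbounded responses such as Poisson counts, Theorem 2 holds at every norm, but we do not claim that it is sharp as the norm grows. Finally, the fixed-design result keeps the cubic sparsity condition in (B3), and the separable regime for non-Gaussian designs is left open.
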